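# The Hindsight Frontier: How Much Should a Hidden State Explain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic environment can be described by many partially observable models, each with its own posterior value function. One might expect the best model to be the one whose hidden state explains the most of the return. We show that this is false, and we determine the exact trade-off in every finite ergodic MDP in which actions affect risk. Over $T$ steps, let $D$ be the environmental variance left by a model's state value function, and let $\rho$ be the variance left by its posterior value function. For $\log^3T\le D=O(\sqrt T)$, the smallest possible $\rho$ is $(\kappa^2/\sigma^2)F(D/(\kappa\sqrt T))+o(1)$. Here $\sigma$ and $\kappa$ are constants of the MDP and policy, and $F$ is an explicit universal function. The smallest possible $D$ is asymptotic to $\frac{\kappa^2}{4\sigma^2}\log T$, and every model attaining it has an equally large $\rho$. The best posterior value functions instead require $D\approx0.458\,\kappa\sqrt T$, and they achieve $\rho\approx0.605\,\kappa^2/\sigma^2$. Models built from independent per-step noise leave both variances of order $T$.

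## 1. Introduction

A reinforcement learning (RL) agent judges its actions by comparing its return with a baseline, and chance events make this comparison noisy. Nota et al. (2021) proposed removing such noise with hindsight. The agent attributes chance events to a hidden state, infers that state once the episode ends, and uses its expected value as the baseline. This *posterior value function* introduces no bias for any model that reproduces the observable dynamics, so the agent may choose its model. They suggested choosing one with as little stochasticity as possible.

For example, consider a commuter who picks a route every morning. The back road always takes the same time, while the freeway is a gamble. She might explain a year of commutes by supposing that her total luck for the year was settled in advance. But the amount of luck she can meet depends on how often she takes the freeway, and that was not settled in advance. An explanation that tries to account for everything must be revised each time she makes a choice. She may do better with one that leaves something in reserve.

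We ask how much a hidden state should explain, and we answer the question exactly for long horizons. We prove a lower bound that holds for all models, and we construct models that attain it. The resulting curve identifies both the best state value function and the best posterior value function, and shows that they come from very different models.

## 2. Background and Notation

The environment is a *Markov decision process* (MDP) with finitely many observations and actions. Given observation $O_t$ and action $A_t$, the pair $(R_t,O_{t+1})$ is drawn from a finitely supported distribution $p(\cdot\mid O_t,A_t)$. We fix a policy $\pi(a\mid o)$ and assume that the chain it induces on observations is irreducible and aperiodic. The distribution of $O_0$ is arbitrary.

An episode lasts $T$ steps and has return $G:=\sum_{t<T}R_t$. We write $H_t:=(O_0,A_0,R_0,\dots,O_t)$ and $H:=H_T$. Limits are taken as $T\to\infty$ with $p$ and $\pi$ fixed. Sums over $t$ run from $0$ to $T-1$, and $\|\cdot\|$ is the $L^2$ norm.

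### 2.1. Hindsight Models

A *hindsight model* is a partially observable MDP (POMDP) with states $S_t=(O_t,Z_t)$ that the agent cannot distinguish from the environment. That is, $O_0$ has the correct distribution, and $(R_t,O_{t+1})$ has distribution $p(\cdot\mid O_t,A_t)$ given $(H_t,A_t)$. These are the conditions in Theorem 4 of Nota et al. (2021). The hidden component $Z_t$ may lie in any standard Borel space, and the model's transitions may depend on $t$ and $T$.

Let $\mathcal F_t$ be generated by $(H_t,Z_0,\dots,Z_t)$. Since the agent does not see the hidden components, $A_t$ has distribution $\pi(\cdot\mid O_t)$ given $\mathcal F_t$. The *state value function* and *posterior value function* are

$$v(S_0):=\mathbb E[G\mid S_0],\qquad u(H):=\mathbb E[v(S_0)\mid H].$$

We study the first timestep, and return to later ones in Section 5.

### 2.2. Skill and Luck

Let $v_t(o)$ and $q_t(o,a)$ be the ordinary value functions of the MDP, with $v_T=0$. Define

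$$N_t:=R_t+v_{t+1}(O_{t+1})-q_t(O_t,A_t),\qquad L_t:=\sum_{k=t}^{T-1}N_k,\qquad K:=\sum_t\big(q_t(O_t,A_t)-v_t(O_t)\big).$$

Then $G=v_0(O_0)+K+L$, where $L:=L_0$. Following Pan & Schölkopf (2024), we call $K$ *skill* and $L$ *luck*. For a hindsight model, set

$$\eta:=L-\mathbb E[L\mid S_0],\qquad \bar\eta:=\mathbb E[\eta\mid H],\qquad D:=\mathbb E[\eta^2],\qquad \rho:=\mathbb E[\bar\eta^2].$$

**Lemma 1.** *For every hindsight model,*

$$\operatorname{Var}(G-v(S_0))=\mathbb E[K^2]+D,\qquad \operatorname{Var}(G-u(H))=\mathbb E[K^2]+\rho.$$

*Moreover, $\rho\le D=\mathbb E[L\bar\eta]$ and $D^2\le\rho\,\mathbb E[L^2]$.*

*Proof.* The $t$-th term of $K$ has mean zero given $\mathcal F_t$, so $\mathbb E[K\mid S_0]=0$. Hence $G-v(S_0)=K+\eta$ and $G-u(H)=K+\bar\eta$. The terms of $K$ and $L$ are distinct martingale increments along $H_0,(H_0,A_0),H_1,\dots$, so $\mathbb E[KL]=0$. It follows that $\mathbb E[K\bar\eta]=\mathbb E[K\eta]=0$, which gives both variance formulas. Finally, $D=\mathbb E[L\eta]=\mathbb E[L\bar\eta]$, and the inequalities follow from Jensen and Cauchy–Schwarz. □

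No model changes $\mathbb E[K^2]$, so only $D$ and $\rho$ are at stake. Since $\mathbb E[K^2]+D=\mathbb E[\operatorname{Var}(G\mid S_0)]$, the quantity $D$ measures how stochastic the return remains once the state is known.

### 2.3. The Effect of Actions on Risk

Let $w_t(o):=\mathbb E[L_t^2\mid O_t=o]$ be the variance of the luck still to come. The amount by which $A_t$ changes this variance is

$$b_t:=\mathbb E[L_t^2\mid O_t,A_t]-w_t(O_t).$$

In every model, $\mathbb E[b_t\mid\mathcal F_t]=0$. Write $\langle f\rangle:=\lim_T\frac1T\sum_t\mathbb E[f_t]$ for a long-run average; those we use exist by Lemma 2 in the supplemental material. Define

$$\sigma^2:=\langle N^2\rangle,\qquad \kappa^2:=\langle b^2\rangle.$$

We assume throughout that $\kappa>0$, meaning that the choice of action affects risk. This implies $\sigma>0$.

## 3. The Hindsight Frontier

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x\in\mathbb R$, define

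$$\ell:=\frac{\varphi(x)}{\Phi(x)},\qquad z:=x+\ell,\qquad g:=\ell z,\qquad c:=1-g,\qquad I:=-\log\Phi(x)-\frac{\ell^2}{2}.\tag{1}$$

Here $z$ and $c$ are the mean and variance of an $\mathcal N(x,1)$ variable conditioned to be positive. As $x$ increases, $z$ increases from $0$ to $\infty$, so each quantity in (1) is a function of $z$. The *hindsight frontier* is

$$F(z):=z^2+\tfrac12I(z),\qquad z>0.$$

This function is strictly convex, and $F(z)=\frac12\log(1/z)+O(1)$ as $z\to0$ (Lemma 3). Its minimum occurs where $\ell=4z$, at

$$z^*\approx0.458,\qquad F(z^*)\approx0.605.$$

Our first result says that no model lies below the frontier.

**Theorem 1.** *Fix $B>0$. Uniformly over all hindsight models with $D\le B\sqrt T$,*

$$\rho\ \ge\ \frac{\kappa^2}{\sigma^2}\,F\!\left(\frac{D}{\kappa\sqrt T}\right)-o(1).$$

*Proof.* The proof is in Section B of the supplemental material. □

For larger $D$, Lemma 1 already gives $\rho\ge D^2/(\sigma^2T+O(1))$. Our second result says that the frontier is attained.

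**Theorem 2.** *(a) Fix $B>0$ and let $\log^3T\le d_T\le B\sqrt T$. There are hindsight models with*

$$D=(1+o(1))\,d_T,\qquad \rho=\frac{\kappa^2}{\sigma^2}\,F\!\left(\frac{d_T}{\kappa\sqrt T}\right)+o(1).$$

*(b) There are hindsight models with $D\le\frac{\kappa^2}{4\sigma^2}\log T+O(\sqrt{\log T})$.*

*Proof.* The models are built in Section 4, and the proof is in Section D. □

### 3.1. State Values Versus Posterior Values

We can now optimize each baseline over all models.

**Corollary 1.** *The infimum of $D$ over hindsight models is $(1+o(1))\frac{\kappa^2}{4\sigma^2}\log T$. Every sequence of models attaining this rate also has $\rho=(1+o(1))\frac{\kappa^2}{4\sigma^2}\log T$.*

*Proof.* Theorem 2(b) gives the upper bound. For any models with $D=O(\log T)$, Theorem 1 and the behavior of $F$ near zero give

$$D\ge\rho\ge\frac{\kappa^2}{4\sigma^2}\log T-O(\log\log T).\qquad\square$$

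**Corollary 2.** *The infimum of $\rho$ over hindsight models converges to $F(z^*)\kappa^2/\sigma^2$. Every sequence of models attaining this limit has $D=(z^*+o(1))\kappa\sqrt T$.*

*Proof.* Theorem 2(a) gives the upper bound. If $\rho$ is bounded, then $D=O(\sqrt T)$ by Lemma 1, so Theorem 1 applies. Both claims follow because $F$ is strictly convex and diverges at $0$ and $\infty$. □

Thus, making the return as predictable as possible from the hidden state makes $\rho$ worse than optimal by an unbounded factor.

Corollary 1 also settles how well a simulator can share randomness between rollouts. A seeded simulator is a hindsight model in which $Z_0$ is the seed. Two rollouts that share $S_0$ and sample their actions independently satisfy

$$\mathbb E[(G-G')^2]=2\mathbb E[K^2]+2D.$$

Conversely, moving all of a model's randomness into the seed cannot increase $D$. The best simulator therefore leaves an environmental term asymptotic to $\frac{\kappa^2}{2\sigma^2}\log T$.

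### 3.2. Models with Independent Noise

The usual way to remove stochasticity is to draw each timestep's noise in advance. In an *independent-noise model*, $Z_0=(\omega_0,\dots,\omega_{T-1})$ has independent coordinates and is independent of $O_0$, and $(R_t,O_{t+1})$ is a function of $(t,O_t,A_t,\omega_t)$. These models have fully deterministic transitions, yet they are far from the frontier.

**Theorem 3.** *There is a $\delta>0$ such that, for all large $T$, every independent-noise model has $D\ge\rho\ge\delta T$.*

*Proof.* The proof is in Section E. □

To make these results concrete, we return to the commuter. She picks each route with probability $1/2$. The back road pays $0$, and the freeway pays $\pm1$ with equal probability. Then $K=0$, $\sigma^2=1/2$ and $\kappa=1/2$. If each day's traffic $\omega_t=\pm1$ is fixed in advance, then $v(S_0)=\frac12\sum_t\omega_t$ and $u(H)=G/2$. Table 1 compares her options.

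| Model | $\operatorname{Var}(G-v(S_0))$ | $\operatorname{Var}(G-u(H))$ |
|---|---|---|
| No hidden component | $T/2$ | $T/2$ |
| Daily traffic fixed in advance | $T/4$ | $T/8$ |
| Best state value function | $\frac18\log T$ | $\frac18\log T$ |
| Best posterior value function | $0.229\sqrt T$ | $0.302$ |

*Table 1.* Variances in the commuting example. The last two rows are asymptotic, with rounded decimals.

## 4. Reserve Models

We now construct the models of Theorem 2. Their only unobservable quantity is one standard normal variable $\xi_t$, which represents how lucky the rest of the episode will be.

Fix a large number $m$ and put $\nu_t:=T-t+m$. A *reserve* is a process $y_t\ge0$ with constant $y_0$ and

$$y_{t+1}=y_t-c_tb_t,$$

where $c_t\in[0,1]$ is a function of $(t,y_t)$. The reserve absorbs a fraction $c_t$ of each action's effect on risk. Let $g_t:=1-c_t$ be the remaining fraction.

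Choose a constant $C_0\ge0$ such that $w_t\ge\sigma^2(T-t)-C_0$ always holds, which is possible by Lemma 2. Define

$$s_t:=y_t+\sigma^2m+C_0,\qquad P_t:=w_t(O_t)+s_t,\qquad \hat P_t:=P_t+g_tb_t.$$

Thus $P_t\ge\sigma^2\nu_t$ and $\hat P_t=\mathbb E[N_t^2+P_{t+1}\mid H_t,A_t]$. To account for the skewness of luck, we also define

$$\gamma:=\frac{\big\langle N_t^3+3N_t\,(w_{t+1}(O_{t+1})-w_t(O_t))\big\rangle}{6\sigma^2},\qquad \Gamma_t:=P_{t+1}-\hat P_t-4\gamma N_t.$$

The *reserve model* has $Z_t=(y_t,\xi_t)$, with $\xi_0\sim\mathcal N(0,1)$ independent of $O_0$. We define its transitions backward. Given $(t,O_t,y_t,A_t)$, draw $(R_t,O_{t+1})$ from $p$, and independently draw $\xi_{t+1}\sim\mathcal N(0,1)$. Set

$$\epsilon:=\hat P_t^{-1/2},\qquad \beta:=\sqrt{1+\epsilon^2\Gamma_t},\qquad Y:=\epsilon N_t+\beta\xi_{t+1},\qquad \xi_t:=\Phi^{-1}(\Psi(Y)),\tag{2}$$

where $\Psi$ is the distribution function of $Y$. Then $\xi_t$ is standard normal. The model's transition is the conditional distribution of $(R_t,O_{t+1},\xi_{t+1})$ given $\xi_t$ under (2).

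Finally, define

$$X_t:=\sqrt{P_t}\,\xi_t+\gamma(\xi_t^2-1),\qquad U_t:=\frac{s_t}{P_t}X_t,\qquad \Delta_t:=\frac{g_tb_t\xi_t}{2\sqrt{P_t}}.$$

**Theorem 4.** *There are constants $m_0$ and $C$, depending only on $p$ and $\pi$, such that every reserve model with $m\ge m_0$ is a hindsight model and satisfies*

$$\Big\|\,\eta-\Big(U_0+\sum_t\Delta_t-X_T\Big)\Big\|\le Cm^{-1/2}.$$

*Proof.* The proof is in Section C. □

The three terms explain the frontier. Informally, $X_t$ forecasts the remaining luck plus some extra noise of variance $s_t$.

- The term $X_T$ is the extra noise left at the end. It adds about $s_0$ to $D$. However, $\mathbb E[X_T\mid H]=0$, so the posterior value function averages it away.
- The term $\Delta_t$ is the revision of the forecast forced by $A_t$. With no reserve, its variance is about $\kappa^2/(4\sigma^2\nu_t)$. Summing over $t$ gives the logarithm in Corollary 1.
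- The term $U_0$ arises because the extra noise dilutes the forecast. Its variance is about $s_0^2/(\sigma^2T)$.

A larger reserve means smaller revisions but more dilution. These two costs become the terms $\frac12I(z)$ and $z^2$ of $F$.

## 5. Discussion and Future Work

The results apply at timestep $t$ with $T-t$ in place of $T$. For the upper bounds, introduce the hidden component at time $t$. For the lower bounds, regard the remainder of the episode as a new episode; conditioning on the earlier history as well can only increase $\rho$. Baselines are unbiased term by term, so different timesteps may use different models. We do not know whether one model can be optimal at all timesteps at once.

Our aim was to find the limits of posterior value functions, and we have not proposed a learning algorithm. Reserve models depend on $p$ and $\pi$. An agent that knew both could subtract $L$ directly as a control variate. The results do, however, bear on how hindsight models should be trained. Minimizing the error of $v(S_0)$ as a predictor of the return leads to the wrong end of the frontier, so the objective should be the error of $u(H)$ itself.

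## 6. Related Work

The closest work is that of Nota et al. (2021). They introduced posterior value functions, proved that every observationally equivalent model gives an unbiased baseline, and showed that posterior averaging can improve on the state value function. They did not optimize over models. We know of no earlier determination of either optimum or of the trade-off between them.

Lorberbom et al. (2021) proposed choosing among observationally equivalent causal mechanisms by minimizing variance. They learn generalizations of the Gumbel-max mechanism of Oberst & Sontag (2019). Kim et al. (2026) build policy gradient baselines from counterfactual rollouts, and observe that the choice of a consistent causal model affects only the variance. When applied to an MDP, these mechanisms use independent noise at each step. Theorem 3 shows that no tuning within that class makes $D$ or $\rho$ sublinear in $T$.

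Counterfactual and quantile credit assignment (Mesnard et al., 2021; 2023) condition on a statistic of the future that is independent of the current action. Representing luck by one quantile, as our $\xi_t$ does, is the central idea of the latter. A hidden state must satisfy the corresponding independence at every later action as well, and this is what drives Theorem 1. Sharing simulator seeds is classical (Glasserman & Yao, 1992; Ng & Jordan, 2000).

Our proofs use several established tools: quantile couplings with a Gaussian (Komlós et al., 1975), the skewness correction of Cornish & Fisher (1938), and Poisson's equation for Markov chains. The reserve in Section D and the multiplier in Section B are discrete versions of the martingale and drift of the Föllmer process for a truncated Gaussian. The connection between that process and relative entropy is developed by Lehec (2013) and Eldan et al. (2020). Indeed, $I(z)$ is the relative entropy of the centered truncated Gaussian with respect to $\mathcal N(0,1)$. We prove the discrete estimates that we need directly.

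## 7. Conclusions

We determined the asymptotic trade-off between the variance a hidden state leaves unexplained and the variance left by its posterior value function. It depends on the environment only through $\sigma$ and $\kappa$. A hidden state can explain all but a logarithmic amount of luck, but the best posterior value functions come from hidden states that leave an amount of order $\sqrt T$ unexplained.

---

# Supplemental Material

Constants $C$ and implied constants depend only on $p$, $\pi$ and, where relevant, $B$. We always take $\nu_t=T-t+m$ with $m\ge m_0$, where $m_0$ is a sufficiently large constant. We often use

$$\sum_t\nu_t^{-3/2}\le2m^{-1/2},\qquad \sum_t\nu_t^{-2}\le m^{-1}.$$

## A. Preliminaries

Call a sequence $f_t$ *regular* if $f_t=f^{(T-t)}(O_t,A_t,R_t,O_{t+1})$, where the functions $f^{(n)}$ converge geometrically fast as $n\to\infty$. A regular sequence is bounded, and $\langle f\rangle$ is the stationary mean of its limit. Sums and products preserve regularity, as do conditional expectations given $(O_t,A_t)$.

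**Lemma 2.** *Let $f$ be regular, and put $h_t:=\mathbb E\big[\sum_{k\ge t}(f_k-\langle f\rangle)\mid O_t\big]$.*

*(a) The sequence $h_t$ is regular. In particular, $N_t$, $w_t(O_t)-\sigma^2(T-t)$ and $b_t$ are regular, and $\mathbb E[L^2]=\sigma^2T+O(1)$.*

*(b) The bounded variables $\tilde f_t:=f_t-\langle f\rangle+h_{t+1}-h_t$ satisfy $\mathbb E[\tilde f_t\mid H_t]=0$. For any weights $W_t$,*

$$\sum_tW_t(f_t-\langle f\rangle)=\sum_tW_t\tilde f_t+W_0h_0+\sum_{t=1}^{T-1}(W_t-W_{t-1})h_t.\tag{3}$$

*(c) Suppose $W_t$ is a function of $H_t$, with $\mathbb E|W_0|\le Cm^{-1/2}$ and $\mathbb E|W_{t+1}-W_t|\le C\nu_t^{-3/2}$. Then*

$$\sum_t\mathbb E[W_tf_t]=\langle f\rangle\sum_t\mathbb E[W_t]+O(m^{-1/2}).$$

*Proof.* Let $\mathsf P$ be the transition matrix of the observations. Write the conditional mean of $f^{(n)}$, given the current observation, as $\bar f+r_n$, where $r_n\to0$ geometrically. With $n=T-t$, the function defining $h_t$ is

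$$\sum_{j<n}(\mathsf P^j\bar f-\langle f\rangle)+\sum_{j<n}\mathsf P^jr_{n-j}.$$

The first sum converges geometrically by ergodicity. The second is $\sum_{i=1}^n\langle r_i\rangle+O(n\varrho^n)$ for some $\varrho<1$, so it also converges geometrically. Applying this first to $f_t=R_t$ and then to $f_t=N_t^2$ proves (a).

Part (b) follows from the Markov property and summation by parts, using $h_T=0$. Taking expectations in (3) gives (c). □

**Lemma 3.** *In (1), both $z$ and $\ell$ map $\mathbb R$ bijectively onto $(0,\infty)$, and $c,g\in(0,1)$. Regard $I$ as a function of $z$, and $J:=I+\ell z$ as a function of $\ell$. Then*

$$I'=-\ell,\qquad I''=\frac gc=\frac1c-1,\qquad J'=z,\qquad J''=-\frac cg=1-\frac1g.$$

*Also $I\ge0$, $I(z)=\log(1/z)+O(1)$ as $z\to0$, $J(0+)=0$ and $J(\infty)=\infty$. Finally, the following four quantities are bounded:*

$$\frac cz,\qquad gz^2,\qquad \frac{d\log c}{d\log z},\qquad \frac{d\log g}{d\log\ell}.$$

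*Proof.* Write dots for derivatives in $x$. Direct differentiation gives

$$\dot z=c,\qquad \dot\ell=-g,\qquad \dot I=-\ell c,\qquad \dot c=gz-\ell c.$$

These imply the derivative formulas. The quantities $z$, $c$ and $\dot c$ are the mean, variance and third central moment of the truncated Gaussian. In particular, $c>0$ and $g=\ell z>0$.

As $x\to-\infty$, the truncated Gaussian multiplied by $|x|$ has density proportional to $e^{-y-y^2/(2x^2)}$ on $y>0$. It therefore converges, with all moments, to a unit exponential. Hence

$$z\sim|x|^{-1},\qquad c\sim|x|^{-2},\qquad \dot c\sim2|x|^{-3},\qquad \ell\sim|x|,\qquad g\to1.$$

In this limit, $I=\log\ell+\frac12\log2\pi-\frac12z(\ell-x)=\log(1/z)+O(1)$.

As $x\to\infty$,

$$z\sim x,\qquad \ell\sim\varphi(x),\qquad g\sim x\varphi(x),\qquad \dot c\sim x^2\varphi(x),\qquad I\to0.$$

Since $I$ is decreasing, it is nonnegative. The two logarithmic derivatives equal $z\dot c/c^2$ and $\ell\dot c/g^2$. The remaining claims follow from these limits and continuity. □

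## B. Proof of Theorem 1

**Step 1: a constraint on every model.** Let $\theta_t$ be a function of $H_t$. Let $\Lambda_{t+1}=\Lambda_t+\theta_tb_t$ with $\Lambda_0$ constant, and suppose that $\Lambda_T\ge0$. Define

$$M:=\sum_t\theta_tb_tL_t=\sum_tN_t(\Lambda_{t+1}-\Lambda_0),\qquad Q:=\sum_t\mathbb E[\theta_tb_t^2].$$

By the definition of $b_t$, we have $\mathbb E[\theta_tb_tL_t^2]=\mathbb E[\theta_tb_t^2]$. Since also $\mathbb E[L_t\mid H_t,A_t]=0$, it follows that $\mathbb E[ML]=Q$.

The variable $L_t-\eta=\mathbb E[L\mid S_0]-\sum_{k<t}N_k$ is $\mathcal F_t$-measurable, and $\mathbb E[b_t\mid\mathcal F_t]=0$. Therefore

$$0=\sum_t\mathbb E\big[\theta_tb_t(L_t-\eta)^2\big]=Q-2\mathbb E[M\eta]+\mathbb E[(\Lambda_T-\Lambda_0)\eta^2].$$

Because $M$ is a function of $H$ and $\Lambda_T\ge0$, this gives $2\mathbb E[M\bar\eta]\ge Q-\Lambda_0D$.

Now apply $\rho\ge2\mathbb E[\zeta\bar\eta]-\mathbb E[\zeta^2]$ to

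$$\zeta:=\frac{M}{2\sigma^2}+\frac{D}{\mathbb E[L^2]}L.$$

Using $\mathbb E[L\bar\eta]=D$, we obtain

$$\rho\ge\frac{2Q-\mathbb E[M^2]/\sigma^2}{4\sigma^2}-\frac{\Lambda_0D}{2\sigma^2}+\frac{D^2}{\mathbb E[L^2]}-\frac{DQ}{\sigma^2\mathbb E[L^2]}.\tag{4}$$

**Step 2: choosing the multiplier.** Fix any $\ell_0>0$, and write $\Lambda_t=\kappa\ell_t/\sqrt{\nu_t}$. In this section, $z_t$, $g_t$ and $c_t$ denote the values in (1) that correspond to $\ell=\ell_t$. Choose

$$\theta_t:=\frac{\hat g_t}{\nu_t},\qquad \hat g_t:=g_t\mathbf 1\{z_t\le\nu_t^{1/4}\}.$$

Then

$$\ell_{t+1}=\sqrt{1-1/\nu_t}\,(\ell_t+\delta_t),\qquad \delta_t:=\frac{\hat g_tb_t}{\kappa\sqrt{\nu_t}}.$$

Since $g=\ell z$, we have $|\delta_t|/\ell_t\le C\nu_t^{-1/4}\le\frac12$. Thus $\Lambda_t$ stays positive. Since $gz^2$ is bounded, $|g_t-\hat g_t|\le C\nu_t^{-1/2}$.

Between $\ell_t$ and $\ell_t+\delta_t$, Lemma 3 shows that $g$ changes by a factor $1+O(|\delta_t|/\ell_t)$. As $gz$ is bounded, $g$ changes there by $O(g_tz_t\nu_t^{-1/2})=O(\nu_t^{-1/2})$. For the same reason, the remainder in the second-order expansion of $J$ is

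$$O\!\left(\frac{|\delta_t|^3}{\ell_tg_t}\right)=O(g_tz_t\nu_t^{-3/2})=O(\nu_t^{-3/2}).$$

The factor $\sqrt{1-1/\nu_t}$ changes $\log\ell$ by $-1/(2\nu_t)+O(\nu_t^{-2})$. Moreover, $dJ/d\log\ell=g$, and $g$ is Lipschitz in $\log\ell$. Hence $|g_{t+1}-g_t|\le C\nu_t^{-1/2}$ and

$$J(\ell_{t+1})-J(\ell_t)=z_t\delta_t-\frac{c_tg_tb_t^2}{2\kappa^2\nu_t}-\frac{g_t}{2\nu_t}+O(\nu_t^{-3/2}).$$

The first term on the right has mean zero. Lemma 2(c) applies to weights that are a fixed polynomial in $g_t$ divided by $\nu_t$. It gives

$$J(\ell_0)-\mathbb E[J(\ell_T)]=\sum_t\frac{\mathbb E[2g_t-g_t^2]}{2\nu_t}+O(m^{-1/2}),\qquad Q=\kappa^2\sum_t\frac{\mathbb E[g_t]}{\nu_t}+O(m^{-1/2}).\tag{5}$$

Next put $W_t:=(\Lambda_t-\Lambda_0)^2$. Then $\mathbb E[W_t]=\sum_{k<t}\mathbb E[\theta_k^2b_k^2]\le C/\nu_t$, so $\mathbb E|W_{t+1}-W_t|\le C\nu_t^{-3/2}$. The terms $N_t(\Lambda_{t+1}-\Lambda_0)$ of $M$ are orthogonal. Two applications of Lemma 2(c) give

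$$\begin{aligned}\mathbb E[M^2]&=\sum_t\mathbb E[N_t^2W_{t+1}]=\sigma^2\sum_t\mathbb E[W_t]+O(m^{-1/2})\\&\le\sigma^2\sum_t\frac{\mathbb E[g_t^2b_t^2]}{\nu_t}+O(m^{-1/2})=\sigma^2\kappa^2\sum_t\frac{\mathbb E[g_t^2]}{\nu_t}+O(m^{-1/2}).\end{aligned}\tag{6}$$

**Step 3: conclusion.** Since $\Lambda_t$ is a martingale, $\mathbb E[\ell_T]\le\ell_0\sqrt{m/T}$. Since $J$ is increasing and concave, $\mathbb E[J(\ell_T)]\le J(\ell_0\sqrt{m/T})$.

Put $z:=D/(\kappa\sqrt T)$, so that $\Lambda_0D\le\kappa^2\ell_0z$. Also $0\le Q\le C\log T$ and $D\le B\sqrt T$. Substituting (5) and (6) into (4) yields

$$\rho\ge\frac{\kappa^2}{\sigma^2}\left[z^2+\frac{J(\ell_0)-\ell_0z-J(\ell_0\sqrt{m/T})}{2}\right]-\frac{C}{\sqrt m}-\frac{C\log T}{\sqrt T}.\tag{7}$$

The constants do not depend on $\ell_0$, $m$ or the model.

First take $\ell_0=\sqrt T$ and $m=m_0$. If $D$ stayed bounded along a sequence of models with $T\to\infty$, then (7) would force $\rho\to\infty$. This contradicts $\rho\le D$. Hence $D\to\infty$ uniformly over models.

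We may therefore take $m=D$, and let $\ell_0$ be the value corresponding to $z$ in (1). Then $J(\ell_0)-\ell_0z=I(z)$. Since $\ell_0z<1$, we also have $J(\ell_0\sqrt{m/T})\le J(\kappa/\sqrt D)\to0$. Inequality (7) now gives the theorem. □

## C. Proof of Theorem 4

Suppose that $\xi_t$ is standard normal and independent of $H_t$. However the action is chosen from the history, $\xi_t$ is then independent of $(H_t,A_t)$. Also, $y_t$ is a function of $H_t$. So, given $(H_t,A_t)$, the variables $(\xi_t,R_t,O_{t+1},\xi_{t+1})$ have exactly the joint distribution described in (2). The transition therefore has distribution $p$, and $\xi_{t+1}$ is standard normal and independent of $H_{t+1}$. By induction, the model is a hindsight model.

Let $\hat{\mathbb E}$ denote expectation given $(H_t,A_t)$. The sequence

$$\Gamma_t=w_{t+1}(O_{t+1})-w_t(O_t)-b_t-4\gamma N_t$$

is regular, and $\hat{\mathbb E}[N_t]=\hat{\mathbb E}[N_t^2+\Gamma_t]=0$. Put $\mu_t:=\hat{\mathbb E}[N_t^3+3N_t\Gamma_t]$. Our choice of $\gamma$ gives $\langle\mu\rangle=6\gamma\sigma^2-12\gamma\sigma^2=-6\gamma\sigma^2$. Therefore

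$$\langle\mu/6+\gamma N^2\rangle=\langle\mu/6-\gamma\Gamma\rangle=0.\tag{8}$$

When studying a single step, we drop the subscript $t$ and mark time $t+1$ with a prime. We write $O_*(\epsilon^j)$ for a variable whose $L^k$ norm, given $(H_t,A_t)$, is at most $C_k\epsilon^j$ for every finite $k$. Further conditioning preserves such bounds. Note that $\epsilon\le C\nu_t^{-1/2}$.

**Lemma 4.** *For every bounded function $f$ of the transition, with constants depending on its bound,*

$$\xi=Y-\tfrac16\epsilon^3\mu(Y^2-1)+O_*(\epsilon^4),\tag{9}$$

$$\hat{\mathbb E}[f\mid\xi]=\hat{\mathbb E}[f]+\epsilon\xi\,\hat{\mathbb E}[fN]+O_*(\epsilon^2),\tag{10}$$

$$\hat{\mathbb E}\Big[\frac{\xi'}{\beta}\,\Big|\,\xi\Big]=\xi-\tfrac13\epsilon^3\mu(\xi^2-1)+O_*(\epsilon^4),\qquad \hat{\mathbb E}\Big[\frac{\xi'^2-1}{\beta^2}\,\Big|\,\xi\Big]=\xi^2-1+O_*(\epsilon^3).\tag{11}$$

*In particular, $\xi'=\xi-\epsilon N+O_*(\epsilon^2)$.*

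*Proof.* The event $|Y|>1/\epsilon$ has probability at most $Ce^{-1/(C\epsilon^2)}$. Every variable in the statement has bounded moments of each order, so this event is negligible by Cauchy–Schwarz. We thus consider $Y=x$ with $|x|\le1/\epsilon$. Write $O_x(\epsilon^j)$ for a quantity bounded by $C\epsilon^j(1+|x|)^C$.

For a fixed transition, Taylor's theorem in $\epsilon$ gives

$$\Phi\Big(\frac{x-\epsilon N}{\beta}\Big)=\Phi(x)-\varphi(x)\Big[\epsilon N+\frac{\epsilon^2}{2}(N^2+\Gamma)x+\frac{\epsilon^3}{6}(N^3+3N\Gamma)(x^2-1)\Big]+r(x).$$

Throughout the Taylor interval, the argument of $\Phi$ stays within $C\epsilon$ of $x$. There, $\varphi$ is within a constant factor of $\varphi(x)$. Hence $r$ and its first three $x$-derivatives are $\varphi(x)O_x(\epsilon^4)$, and the density $\psi$ of $Y$ satisfies $\psi(x)\ge\varphi(x)/C$.

Averaging over transitions and differentiating, we get

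$$\Psi(x)=\Phi(x)-\varphi(x)\big[\tfrac16\epsilon^3\mu(x^2-1)+O_x(\epsilon^4)\big],$$

$$-\frac{\psi'(x)}{\psi(x)}=x-\tfrac12\epsilon^3\mu(x^2-1)+O_x(\epsilon^4),\qquad \frac{\psi''(x)}{\psi(x)}=x^2-1+O_x(\epsilon^3),$$

where primes on $\psi$ denote derivatives.

The number $\Phi^{-1}(\Psi(x))$ lies between the smallest and largest values of $(x-\epsilon N)/\beta$, so it is within $C\epsilon$ of $x$. The mean value theorem improves this distance to $O_x(\epsilon^3)$. A second-order expansion of $\Phi$ then gives (9).

Conditioning on $\xi$ is the same as conditioning on $Y$. By Bayes' rule, conditioning on $Y=x$ multiplies the probability of each transition by $1+\epsilon Nx+O_x(\epsilon^2)$. This gives (10).

Finally, differentiate $\psi(x)=\hat{\mathbb E}[\beta^{-1}\varphi((x-\epsilon N)/\beta)]$. This shows that the two expectations in (11) equal $-\psi'(Y)/\psi(Y)$ and $\psi''(Y)/\psi(Y)$. Substituting (9) proves (11). □

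**Lemma 5.** *Let $f$ be regular with $\langle f\rangle=0$. Let $W_t$ be one of $1/P_t$, $\xi_t^2/P_t$ or $s_t(\xi_t^2-1)/P_t^2$. Then $\|\sum_tW_tf_t\|\le Cm^{-1/2}$.*

*Proof.* The processes $s_t$ and $P_t$ have bounded increments, $0\le s_t\le P_t$, and $\xi_{t+1}-\xi_t=O_*(\epsilon)$. Hence

$$\|W_t\|_{L^4}\le C/\nu_t,\qquad \|W_{t+1}-W_t\|\le C\nu_t^{-3/2}.$$

The last two terms of (3) therefore have norm $O(m^{-1/2})$.

By (10) and $\mathbb E[\tilde f_t\mid H_t]=0$, we have $\|\mathbb E[\tilde f_t\mid\mathcal F_t]\|_{L^4}\le C\nu_t^{-1/2}$. Thus $\sum_tW_t\mathbb E[\tilde f_t\mid\mathcal F_t]$ has norm at most $C\sum_t\nu_t^{-3/2}$. The rest of $\sum_tW_t\tilde f_t$ is a martingale with squared norm at most $C\sum_t\nu_t^{-2}$. □

**The forecast tracks the luck.** Since $\hat P\beta^2=P'-4\gamma N$, equation (2) gives

$$\sqrt{\hat P}\,Y=N+\sqrt{P'}\,\xi'-2\gamma\epsilon N\xi'+O_*(\epsilon^3),$$

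$$Y^2=\xi'^2+2\epsilon N\xi'+\epsilon^2(N^2+\Gamma\xi^2)+O_*(\epsilon^3).$$

Let $\hat X:=\sqrt{\hat P}\,\xi+\gamma(\xi^2-1)$. Expanding the square root gives $\hat X=X+\Delta+O_*(\epsilon^3)$. On the other hand, (9) gives

$$\hat X=\sqrt{\hat P}\,Y+\gamma(Y^2-1)-\tfrac16\epsilon^2\mu(\xi^2-1)+O_*(\epsilon^3).$$

When these expansions are combined, the terms in $\epsilon N\xi'$ cancel. Using $\epsilon^2=1/P+O(\epsilon^4)$, we are left with

$$N+X'-X-\Delta=\frac{\xi^2}{P}\Big(\frac\mu6-\gamma\Gamma\Big)-\frac1P\Big(\frac\mu6+\gamma N^2\Big)+O_*(\epsilon^3).$$

Sum over $t$ and apply (8) and Lemma 5 to obtain

$$\Big\|L-X_0+X_T-\sum_t\Delta_t\Big\|\le Cm^{-1/2}.\tag{12}$$

**The conditional mean of the leftover noise.** We have

$$\frac1{P'}=\frac{\epsilon^2}{\beta^2}\big(1-4\gamma\epsilon^2N+O(\epsilon^4)\big).$$

Consequently,

$$\frac{X'}{P'}=\epsilon\frac{\xi'}{\beta}+\gamma\epsilon^2\frac{\xi'^2-1}{\beta^2}-2\gamma\epsilon^3N\xi'-4\gamma^2\epsilon^4N(\xi^2-1)+O_*(\epsilon^5).$$

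Lemma 4 gives

$$\hat{\mathbb E}[N\mid\xi]=O_*(\epsilon),\qquad \hat{\mathbb E}[N\xi'\mid\xi]=\epsilon\hat{\mathbb E}[N^2](\xi^2-1)+O_*(\epsilon^2).$$

Put $f_t:=\mu_t/6+\gamma\hat{\mathbb E}[N_t^2]$. This sequence is regular and has $\langle f\rangle=0$ by (8). Using (11), we get

$$\hat{\mathbb E}\Big[\frac{X'}{P'}\,\Big|\,\xi\Big]=\frac{\hat X}{\hat P}-2\epsilon^4f(\xi^2-1)+O_*(\epsilon^5).\tag{13}$$

Multiply (13) by $s'=s-cb$, which is determined by $(H_t,A_t)$ and is $O(\epsilon^{-2})$. Expanding in $b$ gives

$$\frac{s'\hat X}{\hat P}=U-b\left[\frac{cX}{P}+\frac{sg\xi}{2P^{3/2}}+\frac{sg\gamma(\xi^2-1)}{P^2}\right]+O_*(\epsilon^3).$$

The bracket is $\mathcal F_t$-measurable, so the term containing it has mean zero given $\mathcal F_t$. By the Markov property of the model, conditioning in (13) is equivalent to conditioning on $(\mathcal F_t,A_t)$. Thus, with $W_t=s_t(\xi_t^2-1)/P_t^2$,

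$$\big\|\mathbb E[U_{t+1}-U_t+2W_tf_t\mid\mathcal F_t]\big\|\le C\nu_t^{-3/2}.$$

Condition on $S_0$, sum over $t$, and apply Lemma 5. Since $w_T=0$, we have $U_T=X_T$. Hence

$$\|\mathbb E[X_T\mid S_0]-U_0\|\le Cm^{-1/2}.\tag{14}$$

Finally, $\mathbb E[\Delta_t\mid\mathcal F_t]=0$. So (12) and (14) imply

$$\|\mathbb E[L\mid S_0]-(X_0-U_0)\|\le Cm^{-1/2}.$$

Combining this with (12) proves the theorem. □

## D. Proof of Theorem 2

In a reserve model, the variables $U_0,\Delta_0,\dots,\Delta_{T-1}$ are orthogonal. Also $\mathbb E[X_T\mid H]=0$ and $\mathbb E[X_T^2]=\mathbb E[s_T]+2\gamma^2=s_0+2\gamma^2$. Put $\Sigma:=\mathbb E[U_0^2]+\sum_t\mathbb E[\Delta_t^2]$. Theorem 4 gives

$$\sqrt\rho\le\sqrt\Sigma+Cm^{-1/2},\qquad \Big|\sqrt D-\sqrt{s_0+2\gamma^2}\Big|\le\sqrt\Sigma+Cm^{-1/2}.\tag{15}$$

Since $\xi_t$ is independent of $(H_t,A_t)$ and $P_t\ge\sigma^2\nu_t$,

$$\Sigma\le\frac{s_0^2}{\sigma^2T}\Big(1+\frac CT\Big)+\frac1{4\sigma^2}\sum_t\frac{\mathbb E[g_t^2b_t^2]}{\nu_t}.\tag{16}$$

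**Part (b).** Take $y_t=c_t=0$ and $m=m_0$. Then $s_0=O(1)$, and Lemma 2(c) gives $\Sigma\le\frac{\kappa^2}{4\sigma^2}\log T+O(1)$. The claim follows from (15).

**Part (a).** Take $m=\log^2T$ and $z_0=d_T/(\kappa\sqrt T)$. Write $y_t=\kappa\sqrt{\nu_t}\,z_t$, and let $c_t$, $g_t$ and $\ell_t$ be the values in (1) that correspond to $z=z_t$. The reserve then evolves according to

$$z_{t+1}=\frac{z_t+\delta_t}{\sqrt{1-1/\nu_t}},\qquad \delta_t:=-\frac{c_tb_t}{\kappa\sqrt{\nu_t}}.$$

Since $c/z$ is bounded, $|\delta_t|/z_t\le C\nu_t^{-1/2}\le\frac12$. Thus the reserve stays positive.

Between $z_t$ and $z_t+\delta_t$, Lemma 3 shows that $c$ changes by a factor $1+O(\nu_t^{-1/2})$. The remainder in the second-order expansion of $I$ is therefore $O(\delta_t^2\nu_t^{-1/2}/c_t)=O(\nu_t^{-3/2})$.

The denominator changes $\log z$ by $1/(2\nu_t)+O(\nu_t^{-2})$. Moreover, $dI/d\log z=-g$, and $g$ is Lipschitz in $\log z$. Hence $|g_{t+1}-g_t|\le C\nu_t^{-1/2}$ and

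$$I(z_{t+1})-I(z_t)=-\ell_t\delta_t+\frac{c_tg_tb_t^2}{2\kappa^2\nu_t}-\frac{g_t}{2\nu_t}+O(\nu_t^{-3/2}).$$

The first term on the right has mean zero. Summing and applying Lemma 2(c), we obtain

$$I(z_0)-\mathbb E[I(z_T)]=\sum_t\frac{\mathbb E[g_t^2]}{2\nu_t}+O(m^{-1/2}).$$

Since $I\ge0$, another application of Lemma 2(c) gives

$$\sum_t\frac{\mathbb E[g_t^2b_t^2]}{\nu_t}\le2\kappa^2I(z_0)+O(m^{-1/2}).$$

Our parameters satisfy $s_0=(1+o(1))d_T$ and $z_0\le B/\kappa$. Thus (16) yields

$$\Sigma\le\frac{\kappa^2}{\sigma^2}F(z_0)+o(1)=O(\log T).$$

In particular, $\sqrt{\Sigma/m}\to0$. By (15), $D=(1+o(1))d_T$ and $\rho\le\frac{\kappa^2}{\sigma^2}F(z_0)+o(1)$.

It remains to prove the matching lower bound. The derivative $dF/d\log z=2z^2-g/2$ is bounded when $z$ is bounded above. Therefore $F(D/(\kappa\sqrt T))=F(z_0)+o(1)$, and Theorem 1, applied with $2B$, completes the proof. □

## E. Proof of Theorem 3

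Let $\mathcal G_t$ be generated by $O_0$ and by $(\omega_k,A_k)$ for $k<t$. Then $\mathbb E[L\mid\mathcal G_t]=\sum_{k<t}N_k$. The later noise variables are independent of $\mathcal G_t$, so $\mathbb E\big[\mathbb E[L\mid S_0]\mid\mathcal G_t\big]$ is a function of $S_0$. Over a block of $j$ steps, the martingale $\mathbb E[\eta\mid\mathcal G_t]$ therefore has increment

$$\sum_{k=t}^{t+j-1}N_k-(\text{a function of }S_0).\tag{17}$$

Given $\mathcal G_t$, this block is itself a hindsight model. It has horizon $j$, initial observation $O_t$, and hidden component $(\omega_k)_{k\ge t}$. Because $N_t$ is regular, the luck of this shorter episode differs from the sum in (17) by at most a constant $C$, independent of $j$, $t$ and $T$.

Let $D_j$ be the infimum of $D$ over all models of horizon $j$ and all of the finitely many initial observations. Conditional expectation minimizes squared error, so (17) has norm at least $\sqrt{D_j}-C$. By Corollary 1, we can fix $j$ so that this is at least $1$.

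Increments over disjoint blocks are orthogonal, so $D\ge\lfloor T/j\rfloor$. Lemmas 1 and 2 now give

$$D\ge\rho\ge\frac{\lfloor T/j\rfloor^2}{\sigma^2T+O(1)},$$

which proves the theorem. □
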